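# Undecidability of the Replacement Validity Problem for the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lin and Zhang asked when a rank minimization model can be solved by minimizing the nuclear norm instead, with no low rank assumption on the data. We prove that this replacement validity problem is undecidable. It is undecidable already for one fixed one-parameter family of variants of low rank representation (LRR), with one data matrix, one unknown matrix and one linear equation. In this family the nuclear norm problem always has a unique solution in closed form. We also show that the difficulty is not confined to exceptional data or to small losses in rank. For every $K\ge2$, no algorithm can distinguish models that are valid on *all* data from models in which the nuclear norm misses the optimum by a factor of $K$ on *almost all* large data. Consequently, the size of a smallest counterexample has no computable bound, and no sound formal system can certify all valid models.

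## 1 Introduction

Data with many coordinates often depend on only a few degrees of freedom. When the dependence is linear, it is natural to search for a matrix of lowest rank that satisfies some equations built from the data. Matrix completion [5], low rank representation (LRR) [14] and latent LRR (LatLRR) [15] arise in this way. Since rank minimization is NP hard in general [3], the rank is usually replaced with the nuclear norm [9].

Zhang, Lin and Zhang [23] asked whether this replacement preserves optimality, and called the question the *replacement validity problem*. They solved LRR and LatLRR in closed form for an arbitrary data matrix. The replacement turned out to be valid for the first model and invalid for the second. We study the same question with the model as the input.

**Definition 1 (Validity).** A rank minimization model is *valid at* a data matrix $X$ if every solution of its nuclear norm formulation also solves its rank formulation. It is *valid* if it is valid at every real matrix $X$ of every size.

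**Definition 2 (Replacement Validity Problem for Models).** Given the equations of a model, decide whether it is valid.

Most earlier work concerns exact recovery of a planted low rank matrix, under incoherence [5], restricted isometry [18, 24] or null space conditions [19]. Uniqueness of nuclear norm minimizers is studied in [10]. Validity for all data has been established for particular models through closed form solutions [14, 22, 23]. The hardness results for rank minimization [3] concern single numerical instances, and validity at a single rational instance is decidable by Tarski's theorem [21].

There are reasons to hope for a general criterion. For finite-valued constraint satisfaction, a finite test decides whether the basic linear programming relaxation is exact on all instances of a given language [11]. Moreover, when a model has one data matrix, an SVD often reduces its equations to scalar ones. We show that no algorithmic criterion exists, even when this reduction works perfectly. Undecidability is known for related questions about subspace arrangements [12] and operator solutions of linear systems [20]. We know of no earlier such result for the nuclear norm replacement.

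Our contributions are as follows.

1. We characterize validity for a class of one-equation extensions of LRR, and prove that it is undecidable within a fixed one-parameter family (Theorems 1 and 2).
2. We prove undecidability for copies of LatLRR coupled by linear relations. Here an invalid model fails at every uncentered data matrix of large rank (Theorem 3).
3. We prove that validity cannot be distinguished from failure by any prescribed factor on almost all large data (Theorem 4).

## 2 Extensions of Low Rank Representation

We fix the notation and then describe the models.

### 2.1 Summary of Main Notations

The data matrix $X\in\mathbb R^{m\times n}$ has rank $r$ and skinny SVD $U_X\Sigma_XV_X^T$. Its nonzero singular values are $\sigma_1,\dots,\sigma_r$. We put $\lambda_i=\sigma_i^2$ for $i\le r$ and $\lambda_i=0$ for $r<i\le n$.

The nuclear norm is $\|\cdot\|_*$ and the pseudo-inverse of $X$ is $X^\dagger$. The all-one vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T/n$. The operator $\operatorname{Diag}$ forms a diagonal matrix from a vector, or from the diagonal of a square matrix.

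A set is *$\Pi_1$-complete* if its complement is recursively enumerable and the non-halting problem many-one reduces to it. Such a set is neither decidable nor recursively enumerable.

### 2.2 Rank Minimization Models

A *model* is a finite list of matrix equations that are affine in the unknowns and make sense for every size of $X$. The equations are formed from the unknowns, $X$, $I$, $\mathbf 1$, $J$ and rational constants by sums, products, transposition, block formation and $\operatorname{Diag}$. The *original* problem minimizes the sum of the ranks of some designated unknowns. The *heuristic* problem minimizes the sum of their nuclear norms.

For a fixed size of $X$, the existence of a counterexample to validity is a first order sentence over the reals, so it is decidable [21]. Hence the invalid models are recursively enumerable.

LRR minimizes $\operatorname{rank}(Z)$ subject to $X=XZ$. Our first class passes the residual through a polynomial filter. For $p(s,t)=\sum c_{ab}s^at^b\in\mathbb Z[s,t]$, the *filtered LRR* is

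$$
\min_Z\ \operatorname{rank}(Z),\quad\text{s.t.}\quad \sum_{a,b}c_{ab}\,(XX^T)^a\,(X-XZ)\,(X^TX)^b=0. \tag{1}
$$

The choice $p=1$ gives LRR.

LatLRR minimizes $\operatorname{rank}(Z)+\operatorname{rank}(L)$ subject to $X=XZ+LX$. Our second class consists of $c$ rescaled copies of it. For an integer matrix $[a_{ji}]$ with $c$ columns, the *coupled LatLRR* is

$$
\begin{aligned}
\min\ &\sum_{i=1}^{c}\big(\operatorname{rank}(Z_i)+\operatorname{rank}(L_i)\big)+\operatorname{rank}(E),\\
\text{s.t.}\ &X=\tfrac13XZ_i+L_iX\ \ \forall i,\qquad \sum_i a_{ji}Z_i=0\ \ \forall j,\qquad E=J-\tfrac13Z_1J.
\end{aligned}\tag{2}
$$

The operator $\operatorname{Diag}$, familiar from sparse subspace clustering [8], is needed only in Theorem 4.

## 3 Analysis on Replacement Validity

We first reduce the validity of (1) to a question about a plane curve. Let $\Gamma_p$ be the directed graph whose vertices are the real numbers $s>0$ with $p(s,s)\ne0$, with an edge $s\to t$ whenever $p(s,t)=0$.

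Given $X$, let $S$ be the set of indices $i$ for which $\lambda_i$ is a vertex. Let $V_S$ consist of the corresponding columns of $V_X$. An $S\times S$ matrix *fits* if its diagonal entries are $1$ and its off-diagonal $(i,j)$ entry vanishes whenever $p(\lambda_i,\lambda_j)\neq0$.

**Theorem 1.** *The solutions of the heuristic filtered LRR are exactly the matrices $V_S\widehat WV_S^T$, where $\widehat W$ is positive semi-definite and fits. The model is valid at $X$ if and only if $\Gamma_p$ has no directed cycle within $\{\lambda_i:i\in S\}$. Hence it is valid if and only if $\Gamma_p$ has no directed cycle.*

For example, $p=t-s-1$ gives a valid model. The polynomial $p=3st-5s-7t+13$ has the cycle $1\to2\to3\to1$. At $X=\operatorname{Diag}(1,\sqrt2,\sqrt3)$ its only heuristic solution is $I$, while the minimum rank is $2$.

**Theorem 2.** *There are a polynomial $p(k,s,t)$ with integer coefficients and a finite set $C$ such that the filtered LRR models with filters $p(k,\cdot,\cdot)$, $k=1,2,\dots$, have the following properties.*

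1. *For every $k$ and $X$, the heuristic problem has a unique solution. It equals $X^\dagger X$ unless some $\lambda_i$ lies in $C$.*
2. *The set of $k$ for which the model is valid is $\Pi_1$-complete.*

**Corollary 1.** *No computable function of $k$ bounds the size of a smallest counterexample for the invalid models of this family. Every effectively axiomatized theory that proves only true assertions of validity fails to prove the validity of some valid model of the family.*

Indeed, a computable bound and Tarski's theorem would decide validity. A theory proving all the true assertions would make the valid models recursively enumerable.

By Theorem 1, the counterexamples for (1) form a set of measure zero. In the next two theorems, failure is typical.

**Theorem 3.** *The heuristic coupled LatLRR always has the unique solution $Z_i=0$, $L_i=XX^\dagger$, $E=J$. Each model (2) is either valid, or invalid at every $X$ of sufficiently large rank with $X\mathbf 1\ne0$. It is undecidable which case holds.*

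**Theorem 4.** *Given an integer $K\ge2$ and a nonzero $P\in\mathbb Z[t_1,\dots,t_d]$, one can compute a model with objective $\operatorname{rank}(F)+\operatorname{rank}(E)$ that has the following properties for every $n$.*

1. *For every $X$, the heuristic problem is solvable, and all its solutions have $F=0$ and $E=I_K$.*
2. *If $P$ has no zero in $\{0,\dots,n-1\}^d$, the model is valid at every $X$ with $n$ columns.*
3. *Otherwise, the original problem has minimum value $1$ at every $X$ whose $n$ columns have distinct Euclidean norms.*

*Consequently, for each fixed $K$, no algorithm distinguishes valid models from models in which the replacement loses a factor of $K$ at almost every $X$ with sufficiently many columns.*

Thus a model can pass every test up to some size and fail almost every test beyond it, and that size has no computable bound.

In Theorems 2–4 the unknowns in the objective are uniquely determined by the heuristic problem. The results therefore also hold if Definition 1 only requires *some* heuristic solution to be optimal for the rank.

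## 4 Proofs

### 4.1 Proof of Theorem 1

The following lemma combines two facts used in [23].

**Lemma 1.** *Let $\Pi$ be an orthogonal projection and $W$ a square matrix of the same size. Then $\|W\|_*\ge\operatorname{trace}(\Pi W)$. Equality holds if and only if $W$ is symmetric positive semi-definite and $W=\Pi W\Pi$.*

*Proof.* Take an SVD $W=\sum_j\tau_ja_jb_j^T$ with all $\tau_j>0$. Then $\operatorname{trace}(\Pi W)=\sum_j\tau_jb_j^T\Pi a_j\le\sum_j\tau_j$. Equality holds exactly when $a_j=b_j\in\operatorname{Range}(\Pi)$ for all $j$. $\square$

The link below between cycles and the rank of fitting matrices is standard in index coding [2].

*Proof of Theorem 1.* Complete $V_X$ to an orthogonal matrix $V$ and put $W=V^TZV$. The constraint in (1) is equivalent to

$$
\sigma_i\,p(\lambda_i,\lambda_j)\,[I-W]_{ij}=0\qquad(i\le r,\ j\le n).
$$

So the principal submatrix $W_S$ of a feasible $W$ fits. Conversely, any fitting matrix padded with zeros is feasible.

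Apply Lemma 1 with the coordinate projection onto $S$. It gives $\|W\|_*\ge|S|$, with equality exactly when $W$ is positive semi-definite and supported on $S\times S$. The bound is attained because the identity fits. This proves the first assertion.

Suppose there is no cycle within $\{\lambda_i:i\in S\}$. Then $S$ can be ordered so that every fitting matrix is triangular with unit diagonal. Every feasible matrix has rank at least $|S|$, and every heuristic solution has rank at most $|S|$. So the model is valid at $X$.

Suppose there is a cycle, and choose one index for each of its vertices. Start from the identity and put $-1$ in the positions given by the edges of the cycle. The resulting matrix fits and annihilates the indicator vector of the chosen indices. So the heuristic solution $V_SV_S^T$ does not have minimum rank.

Finally, every finite set of positive numbers is the set of squared singular values of some $X$. $\square$

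### 4.2 Proof of Theorem 2

We must build a curve whose graph has a cycle exactly when a given computation halts. Kurganskyy, Potapov and Sancho-Caparrini [13] simulated counter machines by piecewise maps of one variable, and we borrow their idea of copying information by squaring. A reachability result is not enough here, because a cycle through any real values would destroy validity, even if those values encoded nothing. We therefore use a register that first only increases, is squared once, and then only decreases.

Fix a deterministic Turing machine whose halting set is complete among the recursively enumerable sets. Let its tape be infinite to the left only. A configuration is a word of tape symbols with one state symbol inserted, and may be padded on the left with blanks. An initial configuration for input $u$ consists of blanks followed by $q_0u$, where $q_0$ is not a halting state.

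Identify the tape symbols, the state symbols and a separator $\#$ with the *letters* $1,\dots,\mu$, where $\#=1$. For words $v,v'$ of equal length over $\{0,\dots,\mu\}$, write $\langle v,v'\rangle$ for the word of pairs $(v_i,v'_i)$. Let $\mathcal R$ consist of all words

$$
\langle\#c_0,\,0\cdots0\rangle\,\langle\#c_1,\#c_1'\rangle\cdots\langle\#c_T,\#c_T'\rangle\,(0,\#),\qquad T\ge1, \tag{3}
$$

in which $c_0$ is a halting configuration, $c_T$ is an initial configuration, and each configuration $c_j$ with $j\ge1$ leads in one step to the equally long configuration $c_j'$. A finite automaton can check these conditions, since one step changes only a bounded neighborhood of the state symbol. So $\mathcal R$ is regular.

For a word $w=w_0\cdots w_{h-1}$ of letters, put $w_i=0$ when $i<0$ or $i\ge h$.

**Lemma 2.** *The machine halts on $u$ if and only if there are $\ell\ge1$ and a word $w$ of letters, beginning with $\#$ and ending with $q_0u$, such that some prefix of the sequence $(w_i,w_{i-\ell})_{i\ge0}$ belongs to $\mathcal R$.*

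*Proof.* If the machine halts, pad the configurations of its run to a common length $\ell-1$. List them in reverse order as $w=\#c_0\cdots\#c_T$. The first $h+1$ pairs have the form (3).

Conversely, suppose a prefix has the form (3). Its first components show that $w=\#c_0\cdots\#c_T$. Its second components show that $\#c_1'\cdots\#c_T'\#$ is a prefix of $w$. Configurations do not contain $\#$, so $c_j'=c_{j-1}$ for all $j$. Thus $c_T,\dots,c_0$ is a halting run. Its input is $u$ because $w$ ends with $q_0u$. $\square$

Next we show that one squaring superimposes a word on its own shift. Put $\beta=2\mu$ and $B=4\beta^2$. We write base $B$ expansions with the *least* significant digit first, and use $0^*$ for any string of zeros.

Call an integer a *candidate for $u$* if its expansion has the form

$$
1\ \ 0^*\ \ \beta\ \ 0^*\ \ w,
$$

where $w$ is a word of letters beginning with $\#$ and ending with $q_0u$. Let $\mathcal R'$ be the regular language of digit strings

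$$
1\ \ 0^*\ \ (2\beta)\ \ 0^*\ \ (\beta^2)\ \ 0^*\ \ e_0e_1\cdots e_j, \tag{4}
$$

where $e_i=2(v_i+\beta v_i')$ for some $\langle v,v'\rangle\in\mathcal R$. Note that $e_0=2$, and that $e_i$ determines $(v_i,v_i')$ because $\mu<\beta$.

**Proposition 1.** *The machine halts on $u$ if and only if there is a candidate $M$ for $u$ such that a prefix of the expansion of $M^2$ belongs to $\mathcal R'$. Such a prefix is always proper.*

*Proof.* Write $M=1+\beta B^\ell+B^N\bar w$, where $1\le\ell<N$ and $\bar w=\sum_iw_iB^i$. Then

$$
M^2=1+2\beta B^\ell+\beta^2B^{2\ell}+\sum_{i\ge0}2(w_i+\beta w_{i-\ell})B^{N+i}+B^{2N}\bar w^2. \tag{5}
$$

Apart from the last term, the total coefficient of each power of $B$ is at most $2\beta^2+\beta<B$. So the digits in positions below $2N$ can be read from (5) without carries. Those in positions $1,\dots,2N-1$ are even. The digit in position $2N$ is odd, because $B$ is even and $w_0=1$.

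Suppose a prefix has the form (4). All its digits after the first are even, so it ends before position $2N$ and is proper.

The second nonzero digit of $M^2$ is in position $\ell$, and the third is in position $\min(2\ell,N)$. That third digit is $2$ if $N<2\ell$, and $\beta^2+2$ if $N=2\ell$. By (4) it equals $\beta^2$, so $N>2\ell$. The fourth nonzero digit is then in position $N$. Hence $e_i=2(w_i+\beta w_{i-\ell})$ for $0\le i\le j$, and the machine halts by Lemma 2.

Conversely, take $w$ and $\ell$ from Lemma 2, and choose $N>\max(2\ell,h)$. By (5), the digits in positions $0,\dots,N+h$ form a word of $\mathcal R'$. $\square$

We now describe a nondeterministic device with finitely many states and one *real* register $M\ge1$. A *position* is a pair $(q,M)$ of a state and a register value. Each rule leads from a specified state to a specified state. It relates the old value $M\ge1$ to the new value $M'\ge1$ in one of three ways:

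$$
\operatorname{push}(b,a):\ M'=bM+a,\qquad \operatorname{pop}(b,a):\ M=bM'+a,\qquad \operatorname{square}:\ M'=M^2.
$$

The device has two parts.

- The *writing part* begins in a state $q_{\rm in}$ and uses rules $\operatorname{push}(B,a)$. It pushes any number of letters, then $1$, any number of zeros, $\beta$, any number of zeros, and $1$. A single squaring rule then leads to the initial state of the reading part.
- The *reading part* is a nondeterministic automaton for $\mathcal R'$, with one accepting state $q_{\rm out}$ that has no outgoing transitions. A transition reading the digit $a$ becomes the rule $\operatorname{pop}(B,a)$. We add the rule $\operatorname{pop}(1,1)$ from $q_{\rm out}$ to itself.

For an integer $k\ge1$, let $\mathcal G_k$ be the directed graph of all positions and rule applications, with one extra *reset edge* $(q_{\rm out},1)\to(q_{\rm in},k)$. Let $k(u)$ be the integer with expansion $q_0u$.

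**Proposition 2.** *Every cycle of $\mathcal G_k$ uses the reset edge. The graph $\mathcal G_{k(u)}$ has a cycle if and only if the machine halts on $u$.*

*Proof.* The register strictly increases within the writing part and strictly decreases within the reading part. No rule leads from the reading part back to the writing part. This proves the first assertion. So a cycle exists exactly when the rules lead from $(q_{\rm in},k)$ to $(q_{\rm out},1)$.

Starting from $k(u)$, the values that can be squared are exactly the candidates $M$ for $u$. On a path ending at $(q_{\rm out},1)$, all values in the reading part are integers, as one sees by following the path backwards. Hence the rules $\operatorname{pop}(B,a)$ read the actual digits of $M^2$, and a prefix of these digits belongs to $\mathcal R'$.

Conversely, reading a proper prefix in $\mathcal R'$ leaves a positive integer, which $\operatorname{pop}(1,1)$ reduces to $1$. Proposition 1 completes the proof. $\square$

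It remains to realize $\mathcal G_k$ by the *entire* real zero set of a polynomial.

*Proof of Theorem 2.* Label the states and the rules with distinct positive integers. For each label $i$ put

$$
I_i=[3i-1,3i+1],\qquad \nu_i(s)=(s-3i)^2.
$$

The intervals are disjoint and consist of positive numbers. We have $s\in I_i$ exactly when $\nu_i(s)\le1$.

In the coordinates $x=1/M$ and $x'=1/M'$, each rule reads $f(x)=g(x')$. For push, pop and square, the pair $(f,g)$ is respectively

$$
\Big(\frac{x}{b+ax},\ x\Big),\qquad\Big(x,\ \frac{x}{b+ax}\Big),\qquad(x^2,\ x).
$$

All these functions vanish at $0$ and strictly increase on $[0,\infty)$. Put $\gamma=\min(f(1),g(1))\in(0,1]$.

Let $p(k,s,t)$ be the product of the following factors, with their positive denominators cleared.

- For each rule $\rho$ from $q$ to $q'$, the two factors
$$
f(\nu_q(s))+\nu_\rho(t)-\gamma\qquad\text{and}\qquad \nu_\rho(s)+g(\nu_{q'}(t))-\gamma .
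$$
- For each state $q$, the factor $\nu_q(s)+\nu_q(t)$.
- The reset factor $(\nu_{q_{\rm out}}(s)-1)^2+(k\,\nu_{q_{\rm in}}(t)-1)^2$.

Fix $k\ge1$ and let $\Gamma$ be the graph of $p(k,\cdot,\cdot)$. By monotonicity, the real zeros of the two rule factors lie in $I_q\times I_\rho$ and $I_\rho\times I_{q'}$. Those of the reset factor lie in $I_{q_{\rm out}}\times I_{q_{\rm in}}$. So the only zeros on the diagonal come from the state factors. The vertices of $\Gamma$ are therefore all positive numbers outside

$$
C=\{3q: q\text{ is a state}\}.
$$

In particular, the state factors contribute no edges.

For a state $q$, say that a vertex $s\in I_q$ *represents* the position $(q,1/\nu_q(s))$. Every position has a representative.

Let $s\in I_q$ and $t\in I_{q'}$ be vertices, and let $\rho$ be a rule from $q$ to $q'$. A path $s\to z\to t$ with $z\in I_\rho$ forces $f(\nu_q(s))=g(\nu_{q'}(t))$. Conversely, if this equality holds, the common value lies in $[0,\gamma]$, so a suitable $z\in I_\rho$ exists. Such paths therefore correspond exactly to applications of $\rho$. The only other edges join representatives of $(q_{\rm out},1)$ to representatives of $(q_{\rm in},k)$.

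It follows that $\Gamma$ has a cycle if and only if $\mathcal G_k$ has one. By Theorem 1 and Proposition 2, the model with parameter $k(u)$ is valid exactly when the machine does not halt on $u$. Since invalidity is recursively enumerable, the second assertion follows.

A cycle of length two in $\Gamma$ would either come from a rule that fixes a position, or consist of two reset edges. Both are impossible. So the only symmetric fitting matrix is the identity. By Theorem 1 the unique heuristic solution is $V_SV_S^T$, which proves the first assertion. $\square$

### 4.3 Proof of Theorem 3

Consider a finite system of equations $\sum_{v\in e}x_v=b_e$ over $\mathbb Z_2$, where we identify an equation $e$ with its set of variables. An *operator solution* is a family of unitary involutions $A_v$ on a nonzero finite dimensional Hilbert space such that, for each $e$, the $A_v$ with $v\in e$ commute and have product $(-1)^{b_e}I$.

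We quote Slofstra's theorem [20], in the form given by the correspondence of Cleve and Mittal [6] between operator solutions and perfect finite dimensional strategies.

**Lemma 3.** *It is undecidable whether a linear system over $\mathbb Z_2$ has an operator solution.*

**Proposition 3.** *Given an integer matrix $[a_{ji}]$, it is undecidable whether there are real idempotent matrices $W_1,\dots,W_c$ of some common size with*

$$
W_1\ne0,\qquad \sum_ia_{ji}W_i=0\quad\forall j. \tag{6}
$$

*Proof.* Given a linear system, introduce $W_1$ and a matrix $W_{e,\alpha}$ for each equation $e$ and each $\alpha\in\{\pm1\}^e$ with product $(-1)^{b_e}$. Impose

$$
\sum_\alpha W_{e,\alpha}=W_1,\qquad \sum_\alpha\alpha_vW_{e,\alpha}=\sum_{\alpha}\alpha_vW_{e',\alpha}\quad(v\in e\cap e').
$$

An operator solution gives such idempotents. Take $W_1=I$ and the joint spectral projections for each equation, regarded as real linear maps.

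Conversely, suppose such idempotents exist, and let $H=\operatorname{Range}(W_1)$. The rank of an idempotent equals its trace, so $H=\bigoplus_\alpha\operatorname{Range}(W_{e,\alpha})$ for each $e$. The restrictions $W_{e,\alpha}|_H$ sum to the identity, so they are the projections of this direct sum. Hence the maps $A_v=\sum_\alpha\alpha_vW_{e,\alpha}|_H$ satisfy all the requirements except possibly unitarity.

The $A_v$ and $-I$ generate a finitely generated linear group, and every such group is residually finite [16]. Choose a finite quotient in which the image of $-I$ is nontrivial. This image is a central involution. Its $(-1)$-eigenspace in the regular representation is nonzero and carries an operator solution. Now apply Lemma 3. $\square$

The reduction to (2) uses the observation of [23] that the rank minimizers of LatLRR correspond to idempotent matrices.

*Proof of Theorem 3.* For a feasible point, put $W_i=\frac13V_X^TZ_iV_X$. The constraints give

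$$
U_X^TL_iU_X=\Sigma_X(I-W_i)\Sigma_X^{-1}. \tag{7}
$$

By Lemma 1, $\|L_i\|_*\ge r-\operatorname{trace}(W_i)\ge r-\frac13\|Z_i\|_*$. Also $\|E\|_*\ge1-\frac13\|Z_1\|_*$. So the heuristic objective is at least

$$
cr+1+\tfrac13\sum_i\|Z_i\|_* .
$$

The stated point attains $cr+1$. Thus every minimizer has $Z_i=0$ and $E=J$, and the equality case of Lemma 1 gives $L_i=XX^\dagger$. The rank objective at this point is $cr+1$.

By (7), every feasible point satisfies

$$
\operatorname{rank}(Z_i)+\operatorname{rank}(L_i)\ge\operatorname{rank}(W_i)+\operatorname{rank}(I-W_i)\ge r.
$$

The last inequality is tight exactly when the null spaces of $W_i$ and $I-W_i$ span $\mathbb R^r$, that is, when $W_i$ is idempotent.

If the model is invalid at $X$, some feasible point has value $cr$. Then all the $W_i$ are idempotent, $\operatorname{rank}(W_i)=\operatorname{rank}(Z_i)$, and $E=0$. The last condition forces $Z_1\ne0$, so (6) holds.

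Conversely, suppose (6) has an idempotent solution of size $r_0$. Let $r\ge r_0$ and $X\mathbf 1\ne0$, so that $z=V_X^T\mathbf 1\ne0$. Pad the $W_i$ with zeros to size $r$, and conjugate them simultaneously so that $W_1z=z$. The matrix

$$
R=V_X+(\mathbf 1-V_Xz)z^T/(z^Tz)
$$

satisfies $V_X^TR=I$ and $Rz=\mathbf 1$. Therefore

$$
Z_i=3RW_iV_X^T,\qquad L_i=U_X\Sigma_X(I-W_i)\Sigma_X^{-1}U_X^T,\qquad E=0
$$

is feasible with value $cr$, and the model is invalid at $X$. Proposition 3 completes the proof. $\square$

### 4.4 Proof of Theorem 4

We need linear equations that produce exact integers from arbitrary real data. Calogero [4] observed that the matrix of $x\,\frac{d}{dx}$ at any $n$ distinct interpolation nodes has eigenvalues $0,\dots,n-1$. We use a division-free version, which remains correct when nodes coincide.

Let $\Lambda=\operatorname{Diag}(X^TX)$ have diagonal entries $g_1,\dots,g_n\ge0$. For $v\in\mathbb R^n$ define

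$$
f_v(x)=\sum_iv_i\prod_{l\ne i}(x-g_l),\qquad \chi(x)=\prod_i(x-g_i),\qquad \theta=x\frac{d}{dx}.
$$

Put $\kappa=-1/\chi(-1)\neq 0$. Since $f_v/\chi=\sum_iv_i/(x-g_i)$, we have

$$
\mathbf 1^T(I+\Lambda)^{-1}v=\kappa f_v(-1). \tag{8}
$$

**Lemma 4.** *Suppose $v,w\in\mathbb R^n$ and $Y\in\mathbb R^{n\times n}$ satisfy*

$$
Y^T=-Y,\qquad \Lambda Y-Y\Lambda=v\mathbf 1^T+\mathbf 1v^T-2\operatorname{Diag}(v),\qquad w=\Lambda Y\mathbf 1. \tag{9}
$$

*Then $f_w=\theta f_v$. If the $g_i$ are distinct, then $v\mapsto f_v$ is a bijection onto the polynomials of degree less than $n$, and $f_w=\theta f_v$ implies (9) for some $Y$.*

*Proof.* The second equation says that $(g_i-g_l)Y_{il}=v_i+v_l$ for $i\ne l$. Hence

$$
\sum_i\frac{w_i}{x-g_i}=\sum_{i<l}Y_{il}\Big(\frac{g_i}{x-g_i}-\frac{g_l}{x-g_l}\Big)=x\sum_{i<l}\frac{v_i+v_l}{(x-g_i)(x-g_l)}.
$$

Multiplying by $\chi$ gives $f_w=xf_v'$.

For distinct nodes, bijectivity is Lagrange interpolation. Set $Y_{ii}=0$ and $Y_{il}=(v_i+v_l)/(g_i-g_l)$. The first part gives $f_{\Lambda Y\mathbf 1}=\theta f_v=f_w$, so $w=\Lambda Y\mathbf 1$. $\square$

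We now construct the model. Put $D_0=\deg P+dK$ and $D=D_0+K$. For each multi-index $\alpha\in\mathbb N^d$ with $|\alpha|\le D$, introduce a scalar unknown $y_\alpha$ and vector unknowns $v_{j,\alpha},h_{j,\alpha}\in\mathbb R^n$ for $j=1,\dots,d$. Extend $y(t^\alpha)=y_\alpha$ linearly to polynomials of degree at most $D$, and let $\epsilon_j$ be the $j$th unit multi-index. The constraints are as follows.

- **(C1)** For all $j$ and $|\alpha|<D$, the pair $(v,w)=(v_{j,\alpha},v_{j,\alpha+\epsilon_j})$ satisfies (9) with its own auxiliary unknown $Y_{j,\alpha}$.
- **(C2)** For all $j$ and $\alpha$, $(I+\Lambda)h_{j,\alpha}=v_{j,\alpha}$ and $\mathbf 1^Th_{j,\alpha}=y_\alpha$.
- **(C3)** For $|\alpha|\le dK$, $y(t^\alpha P)=0$.
- **(C4)** $E=(1-y_0)I_K$, and the column of $F$ indexed by $\alpha$ is obtained by stacking $2Ky_\alpha,v_{1,\alpha},\dots,v_{d,\alpha}$.

This is a finite list of affine equations, and the list does not depend on the size of $X$.

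The next proposition produces the gap. Its stabilization step is modeled on flat moment matrices [7], and its division step is the one in [1].

**Proposition 4.** *Suppose $P$ has no zero in $\{0,\dots,n-1\}^d$. Then every feasible point with $\operatorname{rank}(F)<K$ has $y_0=0$.*

*Proof.* Fix $j$, and define a linear map $\Phi_j$ by $\Phi_j(t^\alpha)=f_{v_{j,\alpha}}$. By (C1), (C2), Lemma 4 and (8),

$$
\Phi_j(t_jH)=\theta\,\Phi_j(H)\quad(\deg H<D),\qquad y(H)=\kappa\,\Phi_j(H)(-1)\quad(\deg H\le D).
$$

Let $\mathcal V_e$ be the image under $\Phi_j$ of the polynomials of degree at most $e$. The $K+1$ nested spaces $\mathcal V_{D_0}\subseteq\dots\subseteq\mathcal V_D$ have dimension at most $\operatorname{rank}(F)<K$. So $\mathcal V_e=\mathcal V_{e+1}$ for some $e$ with $D_0\le e<D$. This space is invariant under $\theta$.

On the polynomials of degree less than $n$, the operator $\theta$ is diagonalizable with eigenvalues $0,\dots,n-1$. Hence its minimal polynomial $Q_j$ on $\mathcal V_e$ has degree less than $K$, and its roots are simple and lie in $\{0,\dots,n-1\}$. For $\deg H\le D_0$ we have $\Phi_j(Q_j(t_j)H)=Q_j(\theta)\Phi_j(H)=0$. Therefore

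$$
y\big(Q_j(t_j)H\big)=0\qquad(\deg H\le D_0). \tag{10}
$$

If some $Q_j$ is the constant $1$, then (10) gives $y_0=0$. Otherwise, let $\Omega$ be the product of the root sets of $Q_1,\dots,Q_d$. Since $P$ has no zero on $\Omega$, interpolation gives a polynomial $R$ of degree at most $dK$ with $PR=1$ on $\Omega$.

Divide $1-PR$ successively by the $Q_j(t_j)$. Division does not increase the total degree. The remainder vanishes on $\Omega$ and has degree less than $\deg Q_j$ in each $t_j$, so it is zero. Thus

$$
1=PR+\sum_jQ_j(t_j)H_j,\qquad\deg H_j\le D_0.
$$

Applying $y$ and using (C3) and (10), we obtain $y_0=0$. $\square$

*Proof of Theorem 4.* Setting $E=I_K$ and all other unknowns to zero gives a feasible point at which both objectives equal $K$. Since $2Ky_0$ is an entry of $F$, every feasible point satisfies

$$
\|F\|_*+\|E\|_*\ge\|F\|_*+K-K|y_0|\ge K+\tfrac12\|F\|_*.
$$

This proves the first assertion.

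Suppose $P$ has no zero in $\{0,\dots,n-1\}^d$. By Proposition 4, every feasible point has $\operatorname{rank}(F)\ge K$ or $E=I_K$. So the minimum of the original problem is $K$, which proves the second assertion.

Suppose $P(a)=0$ with $a\in\{0,\dots,n-1\}^d$, and that the $g_i$ are distinct. Choose $u_j\in\mathbb R^n$ with $f_{u_j}=\kappa^{-1}(-x)^{a_j}$, and set

$$
y_\alpha=a^\alpha,\qquad v_{j,\alpha}=a^\alpha u_j,\qquad h_{j,\alpha}=(I+\Lambda)^{-1}v_{j,\alpha}.
$$

Lemma 4 supplies the matrices required in (C1). Equation (8) gives (C2), and $P(a)=0$ gives (C3). In (C4) we get $E=0$ and $\operatorname{rank}(F)=1$. The value $0$ is impossible, since $F=0$ forces $E=I_K$. This proves the third assertion.

Almost every $X$ has columns of distinct norms. An algorithm distinguishing the two cases would therefore decide whether an integer polynomial has a zero in nonnegative integers. No such algorithm exists, by the Davis–Putnam–Robinson–Matiyasevich theorem [17]. $\square$

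## 5 Conclusions

Zhang, Lin and Zhang argued that replacement validity must be settled by analysis rather than by numerical experiments. The results above show that no general procedure of either kind can settle it. This holds for models with a single equation and a unique closed form heuristic solution. For a wider class of models it holds even if one tolerates a constant factor in the rank and ignores data sets of measure zero.

Our models were built for the reductions, and the degree of the polynomial in Theorem 2 is large. Restricted classes can still have effective criteria. For example, if $p$ is symmetric, every edge of $\Gamma_p$ lies on a cycle of length two, so Theorem 1 and Tarski's theorem decide validity. We do not know the smallest degree at which filtered LRR becomes undecidable, or whether Theorem 4 holds without the operator $\operatorname{Diag}$.
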